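# Geometrically convergent linear programming hierarchies for polynomial optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known general error bounds for linear programming hierarchies in polynomial optimisation decay like a power of the level $r$. We show that the hierarchy of Dickinson and Povh has error $O(\rho^r)$, with $\rho<1$, once the Fritz John conditions and a redundant constraint on the objective value are added. This holds for every bounded problem that satisfies the Mangasarian–Fromovitz condition at its minimisers, however degenerate these are otherwise. One can use either positive semidefinite constraints of fixed order $\lfloor n/2\rfloor+1$ or linear programmes of size $O(r^{5n/2})$, where $n-1$ is the number of variables plus constraints. A perturbed linear hierarchy converges geometrically on every feasible bounded problem, at the price of a much larger exponent in the size. We also characterise geometric convergence of the unmodified linear hierarchy, and find the exact ratio when the constraints are equations with finitely many complex zeros, all simple. All constants, including $\rho$, depend on the problem.

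**Keywords** polynomial optimisation; approximation hierarchy; linear programming; convergence rate; Pólya's theorem; Briançon–Skoda theorem

**Mathematics Subject Classification (2020)** 90C23; 90C05; 14P10; 13B22

## 1 Introduction

Lower bounds for polynomial optimisation problems usually come from a hierarchy of convex relaxations. Hierarchies based on sums of squares are accurate, but their positive semidefinite (PSD) constraints grow quickly with the level. Dickinson and Povh [10] therefore proposed a hierarchy of linear programmes, which can be strengthened by PSD constraints whose order stays fixed.

The standard objection to linear hierarchies is that they are slow. They are typically not exact at any level [18]. Indeed, a linear programme with rational data cannot have an irrational optimal value. For the linear hierarchy of [10], the error already has order $1/r$ when $\sum_i z_i^2$ is minimised over the simplex. The general upper bounds are also powers of $1/r$ [8, 13, 20, 25], so they call for programmes of size polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$.

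Yet in [10, Example 6.3] the error of the linear hierarchy halves at each level. The feasible cone there is a single ray, cut out locally by an equation. We show that this behaviour can be produced in general.

### 1.1 Contribution

Our main result, Theorem 4.1, concerns bounded problems with a constraint qualification at the minimisers, or with a known bound on the Lagrange multipliers of one minimiser. After the optimality conditions and one redundant conic constraint are added, the hierarchy converges geometrically. No second-order condition or strict complementarity is needed, and there may be infinitely many minimisers. The conic constraint can be PSD of fixed order, or polyhedral. In the latter case, accuracy $\varepsilon$ is reached by a linear programme of size $O(\log^{5n/2}(1/\varepsilon))$. For nondegenerate problems and for quadratic programmes the optimality conditions alone suffice.

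Theorem 4.2 removes the constraint qualification. The size remains polynomial in $\log(1/\varepsilon)$, but with an exponent that is exponential in the dimension. All these programmes are written down directly from the input, without elimination or knowledge of a minimiser.

Section 5 treats the unmodified linear hierarchy with finitely many constraints. Its error is either geometrically small or bounded below by a power of $1/r$, and a local condition at the minimisers decides which. This shows that neither addition can be omitted in general. For equations with finitely many complex zeros, all simple, we determine the error up to a constant factor.

There are two limitations. The added constraints depend on the objective, so we do not approximate the whole cone of nonnegative polynomials at this rate. Also, outside Theorem 5.3 we do not estimate $\rho$.

### 1.2 Notation

Let $e$ be the all-ones vector and $\Delta=\{z\in\mathbb R^n_+\mid e^Tz=1\}$. Let $A=\mathbb R[z]/(e^Tz-1)$ be the ring of polynomial functions on the affine hull of $\Delta$. For $\alpha\in\mathbb N^n$ write $|\alpha|=e^T\alpha$, and put
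$$H_r=\operatorname{conic}\{z^\alpha\mid |\alpha|=r\}\subseteq A,\qquad H=\bigcup_r H_r ,$$
with $H_r=\{0\}$ for $r<0$. Then $H_r\subseteq H_{r+1}$ and $H_rH_s\subseteq H_{r+s}$, and $H_r-H_r$ consists of all elements of degree at most $r$.

The letters $c$ and $C$ denote positive constants that depend only on the fixed data and may change from line to line; $c$ is an integer. In an argument with an integer parameter $N$ or $k$, we write $a\succeq b$ if $a-b\in H_s$ with $s$ at most a constant times that parameter.

Lower bounds $\ell_r$ for $f^*$ *converge geometrically* if there is $\rho\in(0,1)$ with $f^*-\ell_r\le C\rho^r$ for all large $r$.

### 1.3 The cones under consideration

Let $\Phi\subset A$ be a finite set containing $1$, and define
$$K=\{z\in\Delta\mid \varphi(z)\ge0\ \text{for all }\varphi\in\Phi\},\qquad 
\mathcal C_r=\sum_{\varphi\in\Phi}H_{r-\deg\varphi}\,\varphi,\qquad \mathcal C=\bigcup_r\mathcal C_r .$$
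An equation $\varphi=0$ is entered as the pair $\pm\varphi$, so that $\mathcal C$ contains every multiple of $\varphi$. For $K\neq\emptyset$ and $f\in A$ put
$$f^*=\min_K f,\qquad h=f-f^*,\qquad M=\{z\in K\mid h(z)=0\},$$
$$\ell_r=\sup\{\gamma\mid f-\gamma\in\mathcal C_r\},\qquad \varepsilon_r=f^*-\ell_r .$$
After homogenising with powers of $e^Tz$, the elements of degree at most $d$ in $\mathcal C_{r+d}$ form the cone $\mathcal G_r$ of [10]. Thus $\ell_r$ is the Dickinson–Povh bound, indexed by total degree. It is the value of a linear programme of size $O(r^{n-1})$, where size counts variables and constraints.

**Theorem 1.1** (Pólya [24]; Dickinson and Povh [11]). *If $a\in A$ is positive on $\Delta$, then $a\in H$. If $a$ is positive on $K$, then $a\in\mathcal C$.*

In particular, $-C\preceq a\preceq C$ for every fixed $a\in A$.

## 2 Polynomial optimisation with optimality conditions

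Consider
$$\min_{x\in\mathbb R^\nu}\ f(x)\quad\text{s.t.}\quad g_j(x)\ge0\quad(j=1,\dots,m), \tag{P}$$
with a nonempty feasible set contained in a known ball. After affine rescalings, we may assume that the feasible set lies in $\Omega=\{x\ge0\mid e^Tx\le1\}$ and that $0\le f\le1$ on $\Omega$.

Introduce variables $\lambda=(\lambda_1,\dots,\lambda_m)$, write $\lambda_0=1-e^T\lambda$, and fix $\omega\ge0$. We impose the Fritz John conditions
$$\lambda_0\nabla f-\sum_{j=1}^m\lambda_j\nabla g_j=0,\qquad \lambda_jg_j=0,\qquad g_j\ge0,\qquad \lambda_0\ge\omega. \tag{1}$$
Put $n=\nu+m+1$ and
$$z=\big(\tfrac12x,\ \tfrac12\lambda,\ 1-\tfrac12e^Tx-\tfrac12e^T\lambda\big).$$
This identifies $A$ with $\mathbb R[x,\lambda]$. Let $\Phi$ consist of $1$ and the constraints (1), and let $I$ be the ideal generated by the equations in (1). Then $K$ is the set of solutions of (1) with $\lambda\ge0$.

**Assumption 2.1.** One of the following holds.

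a. $\omega=0$, and the Mangasarian–Fromovitz constraint qualification holds at every global minimiser of (P).

b. $\omega>0$, and some global minimiser of (P) has Karush–Kuhn–Tucker multipliers $\mu\ge0$ with $1+e^T\mu\le1/\omega$.

In both cases $\min_Kf$ is the optimal value of (P), and $\lambda_0>0$ on $M$. Case b allows equality constraints. If the $g_j$ are affine, it holds for all sufficiently small $\omega>0$.

**Theorem 2.2** (Briançon and Skoda [5]; see also [17]). *Let $J$ be an ideal in the ring $\mathbb C\{y_1,\dots,y_N\}$ of convergent power series. If $F$ is integral over $J$, then $F^N\in J$.*

Recall that $F$ is integral over $J$ exactly when, along every analytic arc through $0$, its order is at least the minimum of the orders of the generators of $J$.

We call a minimiser of (P) *nondegenerate* if it satisfies the linear independence constraint qualification, strict complementarity and the second-order sufficient condition. For generic data of given degrees, all minimisers are nondegenerate [22].

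**Lemma 2.3.** *Let $p$ be a complex zero of $I$ with $\lambda_0(p)\ne0$, and let $\mathcal O_p$ be the local ring of $\mathbb C[x,\lambda]$ at $p$. Then:*

i. *$(f-f(p))^{n-1}\in I\mathcal O_p$.*

ii. *$f-f(p)\in I\mathcal O_p$ if $p\in M$ lies over a nondegenerate minimiser, or if $f$ is quadratic and all $g_j$ are affine.*

*Proof.* With $\mu=\lambda/\lambda_0$, the pair $(x,\mu)$ is a coordinate system near $p$. Let $(x^*,\mu^*)$ be its value at $p$, and put $F=f-f(p)-\sum_j\mu_jg_j$. The ideal $I\mathcal O_p$ is generated by the functions
$$\partial F/\partial x_i\qquad\text{and}\qquad \mu_jg_j=-\mu_j\,\partial F/\partial\mu_j .$$
Moreover $F(p)=0$ and $F\equiv f-f(p)$ modulo this ideal.

i. Let $y=(x-x^*,\mu-\mu^*)$. Each $y_i\,\partial F/\partial y_i$ lies in $I\mathcal O_p$, because each $\mu_j$ is either a unit or one of the $y_i$. Along an arc $y(t)$ through $0$ we have
$$t\frac{d}{dt}F=\sum_{i:\ y_i(t)\not\equiv0}\frac{t\,y_i'(t)}{y_i(t)}\cdot y_i\frac{\partial F}{\partial y_i}.$$
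The quotients are holomorphic, and the left side has the same order as $F$. So $F$ is integral over $I\mathbb C\{y\}$, and Theorem 2.2 gives $F^{n-1}\in I\mathbb C\{y\}$. The claim follows since $\mathbb C\{y\}$ is faithfully flat over $\mathcal O_p$.

ii. At a nondegenerate minimiser, the Jacobian of the above generators is nonsingular [12]. Hence they generate the maximal ideal of $\mathcal O_p$. For a quadratic programme, modulo $I\mathcal O_p$,
$$2(f-f(p))=(\nabla f(x)+\nabla f(x^*))^T(x-x^*)\equiv\sum_j(\mu_j+\mu_j^*)(g_j-g_j(x^*))\equiv\sum_j\big(\mu_j^*g_j-\mu_jg_j(x^*)\big).$$
If $\mu_j^*\ne0$ then $g_j\in I\mathcal O_p$, and if $g_j(x^*)\ne0$ then $\mu_j\in I\mathcal O_p$. So every term lies in the ideal. ∎

**Remark 2.4.** If $h^s\in I\mathcal O_p$ for all $p\in M$, then $uh^s\in I$ for some $u\in A$ that is positive on $M$. Indeed, choose complex polynomials $u_p$ with $u_p(p)\ne0$ and $u_ph^s\in I\mathbb C[x,\lambda]$. By compactness, a finite sum $u=\sum u_p\overline{u_p}$ is positive on $M$.

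## 3 Approximation hierarchies

### 3.1 Adding a redundant constraint

Fix $\kappa\ge1$. Let $\mathcal P$ be a convex cone of univariate polynomials of degree at most $2\kappa$ that are nonnegative on $[0,1]$. The inequalities $\pi(f)\ge0$, for $\pi\in\mathcal P$, are redundant. Adding them gives
$$\mathcal C_r[\mathcal P]=\mathcal C_r+\sum_{|\alpha|=r-2\kappa\deg f}z^\alpha\,\{\pi(f)\mid\pi\in\mathcal P\},\qquad 
\ell_r[\mathcal P]=\sup\{\gamma\mid f-\gamma\in\mathcal C_r[\mathcal P]\}\le f^* .$$

We use two such cones. The first is the cone $\Sigma_\kappa$ of sums of squares. In the framework of [10, Section 5.2], it corresponds to the single constraint that the Hankel matrix $(f^{i+j})_{i,j=0}^\kappa$ be PSD. At every level, the resulting PSD constraints have order $\kappa+1$.

The second cone is polyhedral. For $N\ge1$ let
$$t(b,y)=\sum_{i=1}^N2^{-i}b_i+2^{-N}y,\qquad (b,y)\in\{0,1\}^N\times[0,1].$$
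Let $\mathcal B_s$ be the cone of functions generated by the products of at most $s$ factors from $b_i$, $1-b_i$, $y$, $1-y$. Define
$$\mathcal P_{\kappa,N}=\{\pi\in\mathbb R[t]\mid \deg\pi\le2\kappa,\ \pi(t(b,y))\in\mathcal B_{3\kappa}\}.$$
Since $t(b,y)$ takes every value in $[0,1]$, these polynomials are nonnegative there. Comparing coefficients modulo $b_i^2=b_i$ describes $\mathcal P_{\kappa,N}$ by a linear system of size $O(N^{3\kappa})$. Hence $\ell_r[\mathcal P_{\kappa,r}]$ is the value of a linear programme of size $O(r^{n-1+3\kappa})$.

The next lemma uses the folding idea of [2, 4].

**Lemma 3.1.** *Let $\pi$ be positive on $\mathbb R$ and of degree $2\kappa$. If all its roots have imaginary part at least $2^{-N}$ in absolute value, then $\pi\in\mathcal P_{\kappa,N}$.*

*Proof.* By factoring $\pi$ into quadratics, it suffices to show that $(t-\tau)^2+4^{-N}\in\mathcal B_3$ for every real $\tau$. If $\tau\notin[0,1]$, then one of $\pm(t-\tau)$ lies in $\mathcal B_1$ and we are done. So let $\tau\in[0,1]$.

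Put $t_N=y$ and $t_j=(b_{j+1}+t_{j+1})/2$. Then $t_0=t$, and $t_j,\,1-t_j\in\mathcal B_1$. With $b_0=0$, put $T_j=(1-b_j)t_j+b_j(1-t_j)$. Checking the four values of $(b_j,b_{j+1})$ gives $T_{j+1}=1-|2T_j-1|$ and
$$(2T_j-1)_+=(1-b_j)b_{j+1}t_{j+1}+b_j(1-b_{j+1})(1-t_{j+1}),$$
$$(1-2T_j)_+=(1-b_j)(1-b_{j+1})(1-t_{j+1})+b_jb_{j+1}t_{j+1}.$$
Both positive parts lie in $\mathcal B_3$. Let $\tau_0=\tau$ and $\tau_{j+1}=1-|2\tau_j-1|$. Then
$$(T_j-\tau_j)^2=\tfrac14(T_{j+1}-\tau_{j+1})^2+(2T_j-1)_+(1-2\tau_j)_++(1-2T_j)_+(2\tau_j-1)_+ .$$
Therefore $(t-\tau)^2-4^{-N}(T_N-\tau_N)^2\in\mathcal B_3$.

For $\sigma\in[0,1]$, the polynomial $(y-\sigma)^2+1$ is a nonnegative combination of $y^2$, $y(1-y)$ and $(1-y)^2$. Splitting according to $b_N$ gives $(T_N-\tau_N)^2+1\in\mathcal B_3$, which completes the proof. ∎

### 3.2 Localising certificates

The results of Section 2 hold only near the minimisers. We now show that local information can be used at a geometrically small cost. The first step is a cut-off function.

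**Lemma 3.2.** *Let $s\in A$ and $\sigma_1<\sigma_2$. For every $N\ge1$ there is $\chi\in A$ such that*
$$0\preceq\chi\preceq1,\qquad \chi\,(s-\sigma_1)\succeq-2^{-N},\qquad(1-\chi)(\sigma_2-s)\succeq-2^{-N}.$$

*Proof.* Choose $B$ larger than $|\sigma_1|$, $|\sigma_2|$ and $\max_\Delta|s|$. Put $y=(s+B)/(2B)$ and $\tau_i=(\sigma_i+B)/(2B)$. By Theorem 1.1, $y$ and $1-y$ lie in $H$. Let $\tau=(\tau_1+\tau_2)/2$ and $\beta=(\tau_2-\tau_1)/4$. For an integer $P\ge1$, set $Q=\lceil1/\beta\rceil P$ and
$$\chi=\sum_{\tau P\le i\le P}\binom Piy^i(1-y)^{P-i}.$$
Both $\chi$ and $1-\chi$ lie in $H_{cP}$.

Expand $\chi\cdot(y-\tau_1)$ in the basis $\binom QJy^J(1-y)^{Q-J}$, whose elements sum to one. The coefficient with index $J$ is
$$\mathbb E\Big[\mathbf 1_{X\ge\tau P}\Big(\frac{J-X}{Q-P}-\tau_1\Big)\Big],$$
where $X$ counts the marked items in $P$ draws without replacement from $Q$ items, of which $J$ are marked. To see this, toss $Q$ coins of bias $y$, let $X$ count the heads among the first $P$, and condition on the total number of heads.

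If $J/Q\ge\tau_1+\beta$, then $(J-X)/(Q-P)\ge(J-P)/Q\ge\tau_1$, and the coefficient is nonnegative. Otherwise $J/Q<\tau-\beta$. Hoeffding's inequality for sampling without replacement [15] then gives $\Pr(X\ge\tau P)\le\exp(-2\beta^2P)$. Hence
$$\chi\cdot(y-\tau_1)+\exp(-2\beta^2P)\in H_{cP}.$$
Exchanging heads and tails gives the same for $(1-\chi)(\tau_2-y)$. Now take $P$ to be a large fixed multiple of $N$. ∎

**Lemma 3.3.** *Let $K\subseteq\Delta$ be compact, let $h\in A$ be nonnegative on $K$, and let $M$ be its zero set in $K$. Let $W_1,\dots,W_l\subset A$ be finite sets, with chosen elements $u_i\in W_i$. Suppose that for each $p\in M$, all elements of some $W_i$ are positive at $p$.*

*Then there is $a\in A$, positive on $K$, such that for every $k\ge1$ there are $q_1,\dots,q_l\in A$ satisfying:*

i. *$\big(1-\sum_iq_iu_i\big)h+2^{-k}\in H_{ck}+aH_{ck}$.*

ii. *$q_iw\succeq-2^{-k}$ for all $w\in W_i$.*

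iii. *$\sum_iq_iu_i\preceq1$ and $0\preceq q_i\preceq2^{ck}$.*

*Proof.* Scaling all the $W_i$ by a small constant, we may assume $|u_i|<1$ on $\Delta$. Then $v_i=1-u_i$ satisfies $0\preceq v_i\preceq2$.

By the Weierstrass theorem, there are $s_i\in A$ and $\sigma\in(0,1)$ such that
$$s_i<\min_{w\in W_i}w\ \text{ on }\Delta,\qquad \max_is_i>2\sigma\ \text{ on }M.$$
Approximate $(s_i-2\sigma)_+$ by polynomials $\theta_i$ that are positive on $\Delta$, closely enough that $\sum_i\theta_i(s_i-2\sigma)>0$ on $M$. For small $\beta>0$, the polynomial
$$a=h+\beta\sum_i\theta_i(s_i-2\sigma)$$
is positive on $K$.

Let $N\ge1$. Lemma 3.2, with thresholds $\sigma$ and $2\sigma$, gives $0\preceq\chi_i\preceq1$ such that, for $w\in W_i$,
$$\chi_iw\succeq\chi_is_i\succeq\sigma\chi_i-4^{-N},\qquad(1-\chi_i)(2\sigma-s_i)\succeq-4^{-N}. \tag{2}$$
Define
$$\Theta_i=\prod_{j<i}(1-\chi_j),\qquad q_i=\Theta_i\chi_i\,(1+v_i+\dots+v_i^{N-1}).$$
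The last factor lies between $0$ and $2^N$ in the order $\preceq$. Thus $0\preceq q_i\preceq2^N$, and (2) gives $q_iw\succeq-2^{-N}$. Also,
$$1-\sum_iq_iu_i=\Theta_{l+1}+\sum_i\Theta_i\chi_iv_i^N\succeq0. \tag{3}$$

Taking $w=u_i$ in (2) and multiplying by $v_i^j$ gives
$$\chi_iv_i^{j+1}\preceq(1-\sigma)\chi_iv_i^j+2^j4^{-N}\qquad(0\le j<N).$$
Hence $\chi_iv_i^N\preceq(1-\sigma)^N+2^{-N}$. As $h\succeq-C$, we obtain
$$\Theta_i\chi_iv_i^Nh\succeq-C\big((1-\sigma)^N+2^{-N}\big).$$
The second inequality in (2) gives
$$\Theta_{l+1}h=\Theta_{l+1}a+\beta\sum_i\theta_i\Theta_{l+1}(2\sigma-s_i)\succeq\Theta_{l+1}a-C4^{-N}.$$
Multiply (3) by $h$ and insert these two bounds. All claims follow on taking $N$ to be a large fixed multiple of $k$. ∎

## 4 Geometric convergence

**Theorem 4.1.** *Consider (P) with the constraints (1), let Assumption 2.1 hold, and put $\kappa=\lfloor n/2\rfloor$. Then the following bounds converge geometrically to the optimal value of (P):*

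i. *the bounds $\ell_r[\Sigma_\kappa]$, whose PSD constraints have order $\lfloor n/2\rfloor+1$;*

ii. *the bounds $\ell_r[\mathcal P_{\kappa,r}]$, which come from linear programmes of size $O(r^{5n/2})$;*

iii. *the bounds $\ell_r$, provided that all global minimisers are nondegenerate, or that $f$ is quadratic and all $g_j$ are affine.*

*Proof.* i, ii. Since $2\kappa\ge n-1$, Lemma 2.3 and Remark 2.4 give $u$, positive on $M$, with $uh^{2\kappa}\in I$. Apply Lemma 3.3 with $l=1$ and $W_1=\{u\}$, obtaining $a$ and $q$. By Theorem 1.1, $a\in\mathcal C$.

Let $\xi=2^{-k}$ and $\eta=\xi^{1/(2\kappa)}$, and put
$$\pi(t)=\eta+(t-f^*)+\eta^{1-2\kappa}(t-f^*)^{2\kappa}.$$
This is $\eta(1+y+y^{2\kappa})$ with $y=(t-f^*)/\eta$, and $1+y+y^{2\kappa}$ is positive on $\mathbb R$. So $\pi\in\Sigma_\kappa$, and the roots of $\pi$ lie at distance at least $\eta/C$ from the real axis. By Lemma 3.1, $\pi\in\mathcal P_{\kappa,r}$ for $r\ge ck$. Let $\mathcal P$ be either of these cones.

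We have the identity
$$h=(1-qu)h+(qu+\xi)\,\pi(f)-\eta\,qu-\xi\,\pi(f)-\eta^{1-2\kappa}q\,uh^{2\kappa}. \tag{4}$$
Its five terms are treated in order.

- The first lies in $\mathcal C_{ck}$ after adding $\xi$, by Lemma 3.3.i.
- The second lies in $\mathcal C_{ck}[\mathcal P]$, by Lemma 3.3.ii.
- The third is $\succeq-\eta$, by Lemma 3.3.iii.
- The fourth equals $-\xi\eta-\xi h-\eta h^{2\kappa}$, which is $\succeq-C\eta$.
- The fifth is a combination of the equations (1) with multipliers of degree at most $ck$, so it lies in $\mathcal C_{ck}$.

As $\xi\le\eta$, we get $h+C\eta\in\mathcal C_r[\mathcal P]$ whenever $r\ge ck$. Taking $k=\lfloor r/c\rfloor$ proves both statements.

iii. By Lemma 2.3.ii we can now choose $u$ with $uh\in I$. Then $h=(1-qu)h+q\,uh$ shows that $h+2^{-k}\in\mathcal C_{ck}$. ∎

We next remove Assumption 2.1. Given any problem (P), let
$$g(x,s)=-(1-\|x\|^2-s_0^2)^2-\sum_{j=1}^m(g_j(x)-s_j^2)^2 .$$
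The set $\{g\ge0\}$ projects onto the feasible set of (P). The set $\{g\ge-1\}$ is bounded, with a bound that can be read off from the coefficients. After an affine change of coordinates and a renaming of variables, every problem (P) therefore has the form in the next theorem.

**Theorem 4.2.** *Let (P) have a single constraint $g\ge0$, with $\{g\ge-1\}\subseteq\Omega$. Put $D=1+\max(\deg f,\deg g)$ and let $2\kappa\ge(\nu+1)D^{\nu+1}$. Let $\hat\ell_r$ be the bound $\ell_r[\mathcal P_{\kappa,r}]$ formed from (1) with $\omega=0$ and with $g$ replaced by $g+2^{-r}$.*

*Then the $\hat\ell_r$ are lower bounds for the optimal value $f^*$ of (P), and they converge geometrically. They come from linear programmes of size $O(r^{\nu+1+3\kappa})$.*

*Proof.* A minimiser of the relaxed problem satisfies the Fritz John conditions, so $\hat\ell_r\le f^*$.

Let $I_\delta$ be the ideal of the equations (1) for $g+\delta$. Let $\mathbb F$ be the field generated by the coefficients of $f$ and $g$. Choose a real $\delta$, transcendental over $\mathbb F$, such that $-\delta$ is not one of the finitely many complex critical values of $g$. Then $\lambda_0\ne0$ at every complex zero of $I_\delta$.

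By Lemma 2.3.i, $f$ is constant on each irreducible component of this zero set. By Bézout's inequality [14], there are at most $D^{\nu+1}$ components. Form the product of $(f-\gamma)^{\nu+1}$ over the values $\gamma$ that $f$ takes on them. By the same lemma, it lies in $I_\delta$ locally at every point, and hence globally.

So $1,f,\dots,f^{2\kappa}$ are linearly dependent modulo $I_\delta$ over $\mathbb C$, and therefore over $\mathbb F(\delta)$. Clearing denominators gives a polynomial identity in which $\delta$ may be treated as an indeterminate. Dividing by a power of $\delta$, we obtain a real polynomial $\Psi(\delta,t)$ with
$$\deg_t\Psi\le2\kappa,\qquad\Psi(0,t)\not\equiv0,\qquad\Psi(\delta,f)\in I_\delta\ \text{ for all real }\delta\ne0 .$$
The multipliers in this membership have degree bounded independently of $\delta$.

Changing sign if necessary, write $\Psi(0,t)=(t-f^*)^jU(t)$ with $j\le2\kappa$ and $U(f^*)>0$. Put $u=U(f)$ and $h=f-f^*$. Multiplying by $h^{2\kappa-j}$ gives
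$$uh^{2\kappa}\equiv\delta\,b_\delta\pmod{I_\delta},$$
where $b_\delta$ is a polynomial in $\delta$ with coefficients in $A$. In particular, $b_\delta\preceq C$ uniformly for $0<\delta\le1$.

Apply Lemma 3.3 to the compact set $\{z\in\Delta\mid g\ge0\}$, with $W_1=\{u\}$. The resulting $a$ is positive on $\{z\in\Delta\mid g+\delta_0\ge0\}$ for some $\delta_0>0$. By Theorem 1.1, there is a fixed $s$ with
$$a\in H_s+(g+\delta_0)H_s\subseteq H_s+(g+\delta)H_s\qquad(0<\delta\le\delta_0).$$
The first four terms of (4) are therefore treated as before. Modulo $I_\delta$, the fifth equals
$$-\eta^{1-2\kappa}\delta\,q\,b_\delta\succeq-C\,2^{k}\,2^{ck}\,\delta .$$
For $\delta=2^{-r}$, this is $\succeq-C2^{-k}$ once $r$ exceeds a suitable constant multiple of $k$. We conclude as in Theorem 4.1. ∎

## 5 The speed of the unmodified linear hierarchy

In this section $\Phi$ is any finite constraint set as in Subsection 1.3, with $K\ne\emptyset$.

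### 5.1 A dichotomy

A *local certificate* at $p\in M$ is an identity $uh=\sum_jw_j\psi_j$ with finitely many $\psi_j\in\mathcal C$, where $u,w_j\in A$ are positive at $p$.

**Theorem 5.1.** *The following are equivalent:*

i. *There is a local certificate at every point of $M$.*

ii. *The bounds $\ell_r$ converge geometrically.*

iii. *$\liminf_{r\to\infty}r^s\varepsilon_r=0$ for every $s\in\mathbb N$.*

*Proof.* i ⇒ ii. By compactness, finitely many certificates $u_ih=\sum_jw_{ij}\psi_{ij}$ give sets $W_i=\{u_i\}\cup\{w_{ij}\}_j$ to which Lemma 3.3 applies. The identity
$$h=\Big(1-\sum_iq_iu_i\Big)h+\sum_{i,j}(q_iw_{ij}+2^{-k})\psi_{ij}-2^{-k}\sum_{i,j}\psi_{ij}$$
shows that $h+C2^{-k}\in\mathcal C_{ck}$.

ii ⇒ iii. This is immediate.

iii ⇒ i. Fix $p\in M$, with maximal ideal $\mathfrak m\subset A$, and let $T=\{i\mid p_i=0\}$. We first show that for every $N\ge1$ there is a finite sum with
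$$h\equiv\sum_{\varphi\in\Phi,\ \beta\in\mathbb N^T}w_{\varphi\beta}\,z^\beta\varphi\pmod{\mathfrak m^N},\qquad w_{\varphi\beta}(p)>0\ \text{ for each term present}. \tag{5}$$

Let $\|w\|$ be the $1$-norm of the Taylor coefficients of $w$ at $p$ of order below $N$, in fixed affine coordinates. Let $\mathcal D(R)\subseteq A/\mathfrak m^N$ be the set of sums $\sum w_{\varphi\beta}z^\beta\varphi$ with $|\beta|<N$ and $\|w_{\varphi\beta}\|\le R\,w_{\varphi\beta}(p)$. This is a polyhedral cone, and it increases with $R\ge1$.

Consider a monomial of degree at most $r$ in the variables outside $T$. Divided by its value at $p$, it is a product of at most $r$ factors $1+(z_i-p_i)/p_i$. Its norm is thus at most $(1+Cr)^N$ times that value. Hence $\mathcal C_r$ maps into $\mathcal D((1+Cr)^N)$.

The function $E(R)=\inf\{\varepsilon\ge0\mid h+\varepsilon\in\mathcal D(R)\}$ is semialgebraic and satisfies $E((1+Cr)^N)\le\varepsilon_r$. If it never vanished, it would be bounded below by a power of $1/R$ for large $R$, contrary to iii. So $h\in\mathcal D(R)$ for some $R$, which gives (5).

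It remains to pass to an exact identity. Let $S_N$ be the set of pairs $(\varphi,\beta)$ present in some congruence (5) modulo $\mathfrak m^N$. These sets decrease with $N$. They are closed under increasing $\beta$, since $wz^\beta=(w-z_i)z^\beta+z_iz^\beta$ for $i\in T$. By Dickson's lemma, $S=\bigcap_NS_N$ has a finite set $S^0$ of minimal elements.

Given $N$, choose $N'\ge N$ such that $S_{N'}$ and $S$ contain the same pairs with $|\beta|<N$. Averaging finitely many congruences modulo $\mathfrak m^{N'}$ gives one in which all of $S^0$ is present. Its terms outside $S$ lie in $\mathfrak m^N$. Its terms in $S\setminus S^0$ can be absorbed into those in $S^0$ without changing the values of the coefficients at $p$. So, for every $N$, (5) holds with exactly the terms of $S^0$.

Let $J$ be the ideal of the local ring $A_{\mathfrak m}$ generated by the $z^\beta\varphi$ with $(\varphi,\beta)\in S^0$. Krull's intersection theorem gives $h\in J$. The difference of the two sides of (5) then lies in $J\cap\mathfrak m^NA_{\mathfrak m}$. For large $N$, the Artin–Rees lemma puts it in $\mathfrak mJ$, so it too can be absorbed without changing values at $p$. Clearing denominators yields a local certificate. ∎

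**Remark 5.2.** Evaluating a local certificate at $p$ shows that every $\psi_j$ vanishes there. So each term $z^\alpha\varphi$ of $\psi_j$ has a factor that is an active constraint at $p$, counting the constraints $z_i\ge0$. Hence $h$ vanishes, near $p$, on the common zero set of the active constraints. If $p$ is isolated in $M$ but not in that real zero set, then $\varepsilon_r\ge r^{-C}$ for all large $r$.

### 5.2 The exact ratio

Now suppose that all constraints other than $z\ge0$ are equations. Suppose also that they generate a radical ideal $I\subset A$ with a finite complex zero set $V$. Then $K=V\cap\Delta$.

For $\zeta\in V$ with support $S$, let $K_\zeta$ be the set of points of $K\setminus\{\zeta\}$ whose support contains $S$. For $p\in K_\zeta$ and $\theta\in\mathbb R_+^S$, put
$$R_p(\theta)=\prod_{i\in S}\big(p_i/|\zeta_i|\big)^{\theta_i}.$$
With the convention $\max\emptyset=0$, define
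$$\rho(\zeta)=\min\Big\{\max_{p\in M\cap K_\zeta}R_p(\theta)\ \Big|\ \theta\in\mathbb R^S_+,\ e^T\theta=1,\ R_p(\theta)\le1\ \text{for all }p\in K_\zeta\Big\}. \tag{6}$$

**Theorem 5.3.** *In this setting, let $\rho=\max\{\rho(\zeta)\mid\zeta\in V,\ h(\zeta)\ne0\}$. Then $\rho<1$, and $C^{-1}\rho^r\le\varepsilon_r\le C\rho^r$ for all large $r$.*

*Proof.* For $\zeta\in V$ let $\theta^0_i=|\zeta_i|/\|\zeta\|_1$. The weighted inequality of arithmetic and geometric means gives
$$R_p(\theta^0)\le\sum_{i\in S}p_i/\|\zeta\|_1\le1 .$$
Since $e^T\zeta=1$, equality throughout would force $p=\zeta$. So there is $\vartheta\in(0,1)$ with $R_p(\theta^0)\le\vartheta$ for all $\zeta$ and all $p\in K_\zeta$. Thus (6) is feasible and $\rho<1$.

A Gröbner basis for a degree order shows that elements of $I$ of degree at most $r$ lie in $\mathcal C_{r+c}$. Up to a bounded shift of $r$, we may therefore replace $\mathcal C_r$ by $H_r+I$. Real functionals that vanish on $I$ have the form $L(a)=\sum_{\zeta\in V}y_\zeta\,a(\zeta)$, with $y_{\bar\zeta}=\overline{y_\zeta}$. For large $r$, linear programming duality gives
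$$\varepsilon_r=\max\{-L(h)\mid L(1)=1,\ L(z^\alpha)\ge0\ \text{for }|\alpha|=r\}.$$

*Upper bound.* Suppose $\varepsilon_r>0$ and let $L$ be optimal. Let $\iota_\zeta$ be a polynomial equal to $1$ at $\zeta$ and $0$ elsewhere on $V$, chosen real when $\zeta$ is real. Apply Theorem 1.1 to $C\pm\operatorname{Re}\iota_\zeta$, to $C\pm\operatorname{Im}\iota_\zeta$, and to $2\sum_{p\in K}\iota_p-1$. This gives a constant $s$ such that
$$|y_\zeta\zeta^\alpha|=|L(z^\alpha\iota_\zeta)|\le C\,L(z^\alpha)\le2C\sum_{p\in K}y_pp^\alpha\qquad(|\alpha|\le r-s). \tag{7}$$
With $\alpha=0$, this shows that all $y_\zeta$ are bounded.

Consider the points $\zeta$ with $h(\zeta)\ne0$ for which $\zeta\notin K$ or $y_\zeta<0$. Choose one with $|y_\zeta|$ largest. All remaining points contribute nonnegatively to $L(h)=-\varepsilon_r$. Hence $\varepsilon_r\le C|y_\zeta|$, and $y_p\le C|y_\zeta|$ for $p\in K\setminus M$.

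Let $\alpha$ have the same support as $\zeta$. In (7), the term $p=\zeta$ is negative if present. Dropping it and dividing by $|\zeta^\alpha|$ gives
$$|y_\zeta|\le C\sum_{p\in M\cap K_\zeta}R_p(\alpha)+C|y_\zeta|\sum_{p\in K_\zeta\setminus M}R_p(\alpha).$$
Let $\theta$ solve (6). For a constant $b>0$, obtain $\alpha$ by rounding up each entry of $(r-s-n-b)\theta+b\theta^0$. Then
$$R_p(\alpha)\le C\vartheta^bR_p(\theta)^{r-s-n-b},$$
with $C$ independent of $b$. For $b$ large, the second term above is at most $|y_\zeta|/2$. It follows that $\varepsilon_r\le C|y_\zeta|\le C\rho^r$.

*Lower bound.* Suppose $\rho=\rho(\zeta)>0$, with $h(\zeta)\neq0$. Choose $\upsilon\in\mathbb C$ with $\upsilon h(\zeta)=-|h(\zeta)|$. Choose $\gamma\in(0,1)$ with $\gamma\sum_{p\in K_\zeta}h(p)\le|h(\zeta)|/2$, and $b$ with $\vartheta^b\le\gamma$. Define
$$L(a)=\sum_{p\in M}a(p)+\rho^{r+b}\Big(\operatorname{Re}\big(\upsilon a(\zeta)\big)+\gamma\sum_{p\in K_\zeta}a(p)\Big).$$

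We claim that $L(z^\alpha)\ge0$ for $|\alpha|=r$. This is clear if $\zeta^\alpha=0$, or if $R_p(\alpha)\ge1/\gamma$ for some $p\in K_\zeta$. Otherwise $(\alpha+b\theta^0)/(r+b)$ is feasible in (6). Some $p\in M\cap K_\zeta$ then has
$$R_p(\alpha)\ge R_p(\alpha+b\theta^0)\ge\rho^{r+b},$$
which proves the claim. Finally, $L(1)\to|M|$ and $L(h)\le-\rho^{r+b}|h(\zeta)|/2$. Normalising $L$ gives the lower bound. ∎

## 6 Examples

**Example 6.1** (The example of Dickinson and Povh). In [10, Example 6.3] the constraints are $z_2(z_2-z_1)=0$ and $2z_1z_2\ge z_1^2$. So $K=\{(\frac12,\frac12)\}$, and the equation generates the maximal ideal locally at this point. Every objective therefore has a local certificate, and Theorem 5.1 accounts for the geometric convergence found there.

**Example 6.2** (From $1/r$ to a geometric rate). Minimise $f=\sum_iz_i^2$ over $\Delta$, with $n\ge2$. With no further constraints, comparing coefficients gives
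$$\ell_r=\min_{|\alpha|=r}\frac{\sum_i\alpha_i(\alpha_i-1)}{r(r-1)},\qquad\text{so}\qquad\varepsilon_r=\frac{1-1/n}{r-1}\quad\text{when } n\mid r .$$

Add the first-order conditions in the multiplier-free form $z_iz_j(z_i-z_j)=0$. Their zeros are the barycentres of the faces of $\Delta$, and all are simple. For the barycentre $\zeta$ of a proper face with $s$ vertices, (6) gives $\rho(\zeta)=s/n$. By Theorem 5.3,
$$\varepsilon_r=\Theta\big((1-1/n)^r\big).$$

**Example 6.3** (The optimality conditions alone do not always suffice). Let $y=x-(\frac14,\frac14)$. Minimise $f=y_1^6+y_2^6+y_1^4y_2^4$ subject to $\frac1{16}-\|y\|^2\ge0$, using (1) with $\omega=0$. The set $M$ is the single point $y=0$, $\lambda_1=0$.

Suppose there were a local certificate. By Remark 5.2, setting $\lambda_1=0$ would put $f$ in the local ideal generated by $\partial_1f$ and $\partial_2f$. Since
$$6f-y_1\partial_1f-y_2\partial_2f=-2y_1^4y_2^4,$$
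we would have $y_1^4y_2^4=a_1\partial_1f+a_2\partial_2f$ for power series $a_1,a_2$.

The initial forms of the two derivatives are $6y_1^5$ and $6y_2^5$. These have no syzygy with coefficients of degree below five. Comparing lowest-order terms would thus give $y_1^4y_2^4\in(y_1^5,y_2^5)$, which is false.

By Theorem 5.1, $\varepsilon_r\ge r^{-C}$ for large $r$. In contrast, both hierarchies in Theorem 4.1.i–ii converge geometrically on this problem.

## 7 Relation to previous work

### 7.1 Rates of convergence

On the simplex, Pólya's hierarchy has error $O(1/r)$ [8, 25]. Mai, Magron, Lasserre and Toh [20] proved a power rate for the Dickinson–Povh hierarchy, and for variants with PSD constraints of bounded order, on sets with nonempty interior. Heijmans-Kuryatnikova, Vera and Zuluaga [13] recently gave improved degree bounds, governed by a Łojasiewicz exponent, for Krivine–Stengle and Handelman-type certificates. For sharp worst-case rates with sums of squares, see [3].

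These results concern cones that do not depend on the objective, and several have explicit constants. Our theorems give up both features in exchange for a geometric rate. We know of no earlier linear programming hierarchy with such a rate for general polynomial optimisation.

### 7.2 Optimality conditions and sums of squares

The use of optimality conditions in sum-of-squares relaxations was developed by Nie, Demmel and Sturmfels [23] and by Demmel, Nie and Powers [9]. Nie's Jacobian relaxation [21] converges finitely under a nonsingularity assumption. Lasserre's hierarchy converges finitely for Archimedean problems with nondegenerate minimisers [22], and Huang [16] bounds the level required.

All of these let the PSD constraints grow with the level. In Theorem 4.1, the Briançon–Skoda theorem bounds the order needed independently of degrees and multiplicities. The hierarchy of [19] also keeps the order fixed, and is exact for SOS-convex problems.

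### 7.3 Polyhedral approximation and local certificates

Repeated folding was used by Ben-Tal and Nemirovski [2] to approximate the second-order cone, and by Bogomolov, Fiorini, Maksimenko and Pashkovich [4] for cyclic polytopes. Related tent-map relaxations appear in [1]. Lemma 3.1 expresses this idea through products in the style of Sherali and Adams [26].

Local conditions for the existence of exact certificates are studied in [6, 7]. Theorem 5.1 concerns a weaker condition, which governs the speed of convergence even when no exact certificate exists. The argument in Remark 5.2 is Lasserre's obstruction to finite convergence [18]. Here it yields a lower bound on the error.

## 8 Conclusions

Every feasible bounded polynomial optimisation problem has an explicit hierarchy of linear programmes, of size polynomial in the level, whose values converge geometrically. Under a constraint qualification, the exponent in the size is linear in the number of variables and constraints. PSD constraints of fixed order then give the same type of rate.

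Two questions remain. One is to bound $\rho$ in terms of condition numbers of the problem. The other is whether a linear exponent is possible without a constraint qualification.

## References

[1] B. Beach, R. Hildebrand and J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84, 2022.

[2] A. Ben-Tal and A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.

[3] A. T. Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

[4] Yu. Bogomolov, S. Fiorini, A. Maksimenko and K. Pashkovich. Small extended formulations for cyclic polytopes. *Discrete Comput. Geom.* 53, 2015.

[5] J. Briançon and H. Skoda. Sur la clôture intégrale d'un idéal de germes de fonctions holomorphes en un point de $\mathbb C^n$. *C. R. Acad. Sci. Paris Sér. A* 278, 1974.

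[6] S. Burgdorf, C. Scheiderer and M. Schweighofer. Pure states, nonnegative polynomials and sums of squares. *Comment. Math. Helv.* 87, 2012.

[7] M. Castle, V. Powers and B. Reznick. Pólya's theorem with zeros. *J. Symbolic Comput.* 46, 2011.

[8] E. de Klerk, M. Laurent and P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.* 361, 2006.

[9] J. Demmel, J. Nie and V. Powers. Representations of positive polynomials on noncompact semialgebraic sets via KKT ideals. *J. Pure Appl. Algebra* 209, 2007.

[10] P. J. C. Dickinson and J. Povh. New linear and positive semidefinite programming based approximation hierarchies for polynomial optimisation. Preprint, 2014.

[11] P. J. C. Dickinson and J. Povh. On an extension of Pólya's Positivstellensatz. *J. Global Optim.* 61, 2015.

[12] A. V. Fiacco and G. P. McCormick. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*. Wiley, 1968.

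[13] O. Heijmans-Kuryatnikova, J. C. Vera and L. F. Zuluaga. Degree bounds for Positivstellensätze of general semialgebraic sets. arXiv:2605.15821, 2026.

[14] J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.* 24, 1983.

[15] W. Hoeffding. Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 1963.

[16] L. Huang. Quantitative bounds on the exact relaxation order of the sum-of-squares hierarchy. arXiv:2612.20930, 2026.

[17] C. Huneke and I. Swanson. *Integral Closure of Ideals, Rings, and Modules*. Cambridge University Press, 2006.

[18] J. B. Lasserre. Semidefinite programming vs. LP relaxations for polynomial programming. *Math. Oper. Res.* 27, 2002.

[19] J. B. Lasserre, K.-C. Toh and S. Yang. A bounded degree SOS hierarchy for polynomial optimization. *EURO J. Comput. Optim.* 5, 2017.

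[20] N. H. A. Mai, V. Magron, J. B. Lasserre and K.-C. Toh. Tractable hierarchies of convex relaxations for polynomial optimization on the nonnegative orthant. arXiv:2209.06175, 2022.

[21] J. Nie. An exact Jacobian SDP relaxation for polynomial optimization. *Math. Program.* 137, 2013.

[22] J. Nie. Optimality conditions and finite convergence of Lasserre's hierarchy. *Math. Program.* 146, 2014.

[23] J. Nie, J. Demmel and B. Sturmfels. Minimizing polynomials via sum of squares over the gradient ideal. *Math. Program.* 106, 2006.

[24] G. Pólya. Über positive Darstellung von Polynomen. *Vierteljschr. Naturforsch. Ges. Zürich* 73, 1928.

[25] V. Powers and B. Reznick. A new bound for Pólya's theorem with applications to polynomials positive on polyhedra. *J. Pure Appl. Algebra* 164, 2001.

[26] H. D. Sherali and W. P. Adams. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3, 1990.

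**Correction to Subsection 1.1.** The sentence "neither addition can be omitted in general" says more than is proved. Examples 6.2 and 6.3 show that geometric convergence can fail when nothing is added, and when only the optimality conditions are added. No lower bound is proved for the redundant constraint used alone. No theorem depends on that sentence.
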